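\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\title{Sharp exponents for the approximation of deep ReLU networks by spline-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckle and Schmidt-Hieber showed that ReLU networks reproduce MARS functions at logarithmic cost, whereas MARS needs of order $\eps^{-1}$ terms to approximate one bivariate ReLU unit up to error $\eps$. They attribute this to the tensor product structure of MARS. We determine how far a lower bound of this kind can be pushed. Put $k=\lfloor d/2\rfloor$ and $q=\lceil d/2\rceil$. Up to logarithmic factors, higher order MARS approximates every fixed ReLU network on $[0,1]^d$, of any depth, with $\eps^{-2q/(q+1)}$ parameters, and also with $\eps^{-2k/(k+2)}$ terms. Both exponents stay below two, while the exponent of ordinary MARS is $d-1$. One explicit network with two hidden layers and $O(d)$ weights shows that both are optimal, the second even among all tensor product methods. We also find the trade-off between the number of terms and their degree and, in $L^2$, the exact order of the number of terms.
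\end{abstract}

\section{Introduction}

Two nonparametric methods can be compared by asking how many parameters one of them needs to imitate the other. Eckle and Schmidt-Hieber \cite{ESH} do this for deep ReLU networks and Friedman's multivariate adaptive regression splines (MARS) \cite{Fri}. A MARS function with $M$ terms is within sup-norm distance $\eps$ of a network with $O(M\log(M/\eps))$ parameters. In the other direction, their Lemma 4.6 states that every MARS function with $M$ terms has distance at least $1/(8(M+1))$ from the network $(x_1+x_2-1)_+$.

The explanation offered in \cite{ESH} is that products of univariate functions cope badly with linear combinations of the inputs. This explanation applies equally to higher order MARS (HO-MARS), in which a variable may enter a product several times and which is the version used in their multivariate simulations. It also suggests that the gap widens with the dimension, because $\eps^{-(d-1)}$ cubes of side $\eps$ are needed to cover an oblique hyperplane.

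We show that $\eps^{-(d-1)}$ is the correct order for bounded degree, but that tensorization itself costs much less. Let
\begin{align}\label{eq.exp}
k=\lfloor d/2\rfloor,\qquad q=\lceil d/2\rceil,\qquad a_d=\frac{2k}{k+2},\qquad b_d=\frac{2q}{q+1}.
\end{align}
Up to logarithmic factors, every fixed ReLU network is approximated by a HO-MARS function with $\eps^{-a_d}$ terms. It is also approximated by one with $\eps^{-b_d}$ parameters, where every knot and every coefficient is counted. A $d$-variate extension of the example in \cite{ESH} gives matching lower bounds. The optimal exponents are therefore as follows.
\begin{center}
\begin{tabular}{l|ccccccc}
$d$&2&3&4&5&6&10&$\to\infty$\\ \hline
MARS, terms or parameters&1&2&3&4&5&9&$\infty$\\
HO-MARS, parameters&1&4/3&4/3&3/2&3/2&5/3&2\\
HO-MARS or arbitrary products, terms&2/3&2/3&1&1&6/5&10/7&2
\end{tabular}
\end{center}
As in the lower bounds of \cite{ESH}, the coefficients are unrestricted, and our constructions use large ones. The constants in the upper bounds depend on the network and on $d$. The results concern the function classes and not the greedy fitting algorithm.

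Several lines of work are related. Kohler, Krzy\.zak and Langer \cite{KKL} extend the imitation of MARS-type bases by networks. Elbr\"achter and Petersen \cite{EP} separate networks from dictionaries with a lower Riesz bound, a property that the HO-MARS system lacks. Approximation by sums of arbitrary products has been studied for smoothness classes by Temlyakov \cite{Tem}, Bazarkhanov and Temlyakov \cite{BT} and Malykhin \cite{Mal}. For the unit ball of $C^1$, the number of products required is again $\eps^{-(d-1)}$, see \cite{Mal}. The sampling argument of Maurey and Barron \cite{Bar} gives $L^2$ error $\eps$ with $O(\eps^{-2})$ products whenever the Fourier transform is integrable.

For a single unit and arbitrary products, the exponent $2/3$ is classical. It corresponds to the rate $M^{-3/2}$ for $M$-term trigonometric approximation of a kink, which goes back to Ismagilov \cite{Ism} and Maiorov \cite{Mai}, see also \cite{DT}. From this literature we take the idea of keeping the low frequencies and thinning out the high ones. To our knowledge, the sharp exponents for general networks, the dependence on the degree and the parameter bounds are new. The lower bound on parameters does not follow from a rank estimate. It is obtained by counting how often the singular values of a matrix valued spline can cross a level.

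Section \ref{sec.spl} introduces the spline classes, and Section \ref{sec.net} gives a decomposition of ReLU networks. The main results are stated in Section \ref{sec.main}. The longer proofs are collected in Section \ref{sec.proofs}.

{\it Notation:} We assume $d\ge2$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken over $[0,1]^d$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. For a multi-index, $|j|=j_1+\dots+j_d$. The Fourier transform of $g$ is $\widehat g$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $d$ and on the network under consideration. We write $A\lessapprox B$ if $A\le CB\log^\kappa(1/\eps)$ for some $\kappa=\kappa(d)$.

\section{Spline type function classes}\label{sec.spl}

\subsection{Higher order MARS}

A HO-MARS basis function (\cite{ESH}, Section 2.1) has the form
\begin{align*}
h(x)=\prod_{l=1}^r\big(s_l(x_{i_l}-t_l)\big)_+,\qquad s_l\in\{-1,1\},\quad t_l\in[0,1],\quad i_l\in\{1,\dots,d\}.
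\end{align*}
Its \emph{degree} is the largest number of factors that involve the same variable. Degree one is ordinary MARS. Grouping the factors gives $h(x)=\prod_ih_i(x_i)$. Each $h_i$ is continuous, equals a polynomial on an interval and vanishes elsewhere. We call the two endpoints of this interval the \emph{breakpoints} of $h_i$.

\begin{defi}[Terms and parameters]
If the $m$-th basis function $h^{(m)}$ has $r_m$ factors, then $g=\beta_0+\sum_{m=1}^M\beta_mh^{(m)}$ is a HO-MARS function with $M$ terms and $1+\sum_m(1+r_m)$ parameters. Among all such $g$ with $\|f-g\|_\infty\le\eps$, let $P_\eps(f)$ be the least number of parameters. Let $M_\eps(f,K)$ be the least number of terms if all degrees are at most $K\in\{1,2,\dots,\infty\}$.
\end{defi}

The polynomials in a basis function have only real zeros. This restriction costs no more than a constant factor. Call $\prod_iu_i(x_i)$ a \emph{$K$-block} if each $u_i:[0,1]\to\mathbb C$ is continuous and piecewise polynomial of degree at most $K$, with at most four pieces.

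\begin{lem}\label{lem.block}
The real part of a $K$-block is a uniform limit of HO-MARS functions with at most $18^d$ terms of degree at most $K$.
\end{lem}

\begin{proof}
The real part is a sum of at most $2^d$ blocks with real factors. A real factor is a constant plus at most four functions $p\,\one_{[a,1]}$, where $\deg p\le K$ and $p(a)=0$. If $a=0$, this function is the uniform limit of $(p-p(a'))\one_{[a',1]}$ as $a'\downarrow0$. So let $a>0$ and write $p(x)=(x-a)p_1(x)$.

Choose a polynomial $p_2$ of degree $K-1$ with $K-1$ simple zeros in $(0,a)$. For small $\eta>0$, the polynomial $p_2+\eta p_1$ has the same property. Both summands on the right of
\begin{align*}
p\,\one_{[a,1]}=\eta^{-1}(x-a)_+(p_2+\eta p_1)-\eta^{-1}(x-a)_+p_2
\end{align*}
are therefore multiples of products of $K$ factors $(x-t)_+$. Each real factor thus needs at most nine summands. Multiplying out proves the claim.
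\end{proof}

\subsection{Sums of arbitrary products}

\begin{defi}[Separation rank]
Let $S_\eps(f)$ be the least $M$ for which there are $u_{m,i}\in L^2[0,1]$ with $\|f-\sum_{m=1}^M\prod_{i=1}^du_{m,i}(x_i)\|_2\le\eps$.
\end{defi}

Clearly $S_\eps(f)\le M_\eps(f,\infty)+1$. A lower bound on $S_\eps$ also applies to the Faber-Schauder system and to every other tensor product dictionary, even one that is adapted to $f$. Conversely, polynomials are dense in $L^2[0,1]$. By Lemma \ref{lem.block}, HO-MARS therefore achieves $L^2$ error $2\eps$ with $18^dS_\eps(f)$ terms.

\section{Deep ReLU networks}\label{sec.net}

A ReLU network is a function $\R^d\to\R$ obtained by composing finitely many affine maps and componentwise applications of $(\cdot)_+$. We place no restriction on depth, width or weights. The first lemma is essentially due to Wang and Sun \cite{WS}.

\begin{lem}\label{lem.max}
On $[0,1]^d$, every ReLU network is a linear combination of functions $\max(\ell_0,\dots,\ell_d)$, where the $\ell_i$ are affine and have affinely independent gradients.
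\end{lem}

\begin{proof}
Differences of maxima of affine functions form a vector space. It is closed under $(\cdot)_+$, since $(g-h)_+=\max(g,h)-h$. It thus suffices to treat a single maximum $\max_i\ell_i$.

If the gradients are affinely dependent, there is a vector $\lambda\ne0$ with $\sum_i\lambda_i=0$ such that $\sum_i\lambda_i\ell_i$ is a non-negative constant. For $V=\{i:\lambda_i<0\}$, this gives $\max_{i\notin V}\ell_i\ge\min_{i\in V}\ell_i$. With $m_U=\max_{i\in V^c\cup U}\ell_i$, inclusion-exclusion yields
\begin{align*}
m_\emptyset=\min_{i\in V}m_{\{i\}}=\sum_{\emptyset\ne U\subseteq V}(-1)^{|U|+1}m_U.
\end{align*}
This expresses the full maximum $m_V$ through maxima of fewer functions. By induction, we may assume affinely independent gradients. If fewer than $d+1$ functions remain, add further ones with very negative constant terms.
\end{proof}

Next we split a network into smooth bumps that are concentrated on thin parallelepipeds. Let $\mathcal J=\{j\in\Z^d:j_1\ge\dots\ge j_d\ge0\}$ and $D_j=\operatorname{diag}(2^{j_1},\dots,2^{j_d})$.

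\begin{lem}\label{lem.dec}
On $[0,1]^d$, every ReLU network is the sum of an affine function and finitely many series $\sum_{j\in\mathcal J}B_j$ of real functions satisfying
\begin{align}\label{eq.bump}
B_j(x)=2^{-j_1}\Psi_j\big(D_jA(x-x_0)\big),\qquad|\Psi_j(v)|+|\widehat\Psi_j(v)|\le Ce^{-c|v|}.
\end{align}
Within each series, the invertible matrix $A$ and the point $x_0$ are fixed.
\end{lem}

\begin{proof}
By Lemma \ref{lem.max} and scaling, it is enough to consider $\max(y_0,\dots,y_d)$, where $y_0=0$, the $y_i$ are affine in $x$ with affinely independent gradients, and $|y_i|\le1$ on the cube. Put $\chi_0=\one_{[0,1]}$ and $\chi_i=\one_{[0,2]}$ for $i\ge1$. On the cube we have the box spline formula (cf.\ \cite{BHR})
\begin{align}\label{eq.box}
1-\max(y_0,\dots,y_d)=\int_\R\prod_{i=0}^d\chi_i(s-y_i)\,ds.
\end{align}
Let $\Phi$ be the standard normal distribution function and $\psi(s)=\Phi(s)-\Phi(s/2)$. By telescoping,
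\begin{align*}
\one_{[0,b]}(s)=\Phi(s)-\Phi(s-b)+\sum_{l\ge1}\big[\psi(2^ls)-\psi(2^l(s-b))\big],
\end{align*}
with absolute convergence in $L^{d+1}(\R)$. Each $\chi_i$ is therefore a sum of two series $\sum_{l\ge0}\psi_l(2^l(s-e))$, with $e$ fixed and $|\psi_l(s)|+|\widehat\psi_l(s)|\le Ce^{-|s|}$.

Insert these series into \eqref{eq.box}. By H\"older's inequality, the resulting multiple series converges absolutely and uniformly. Group its terms according to the choice of the points $e$ and to a permutation that sorts the $d+1$ scales. After relabelling, a group consists of terms
\begin{align*}
\int\psi_{0,j_0}(2^{j_0}s)\prod_{i=1}^d\psi_{i,j_i}\big(2^{j_i}(w_i+s)\big)\,ds,\qquad j_0\ge j_1\ge\dots\ge j_d.
\end{align*}
Up to additive constants, $w_1,\dots,w_d$ are the differences between one of the $y_i$ and the others. Hence $w=A(x-x_0)$ with $A$ invertible. Summing over the values of $j_0$ that occur gives the form \eqref{eq.bump} with
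\begin{align*}
\Psi_j(v)=\sum_{j_0}2^{j_1-j_0}\int\psi_{0,j_0}(s)\prod_{i=1}^d\psi_{i,j_i}(v_i+2^{j_i-j_0}s)\,ds.
\end{align*}
The bound on $\Psi_j$ follows from $|\psi_{i,j_i}(v_i+2^{j_i-j_0}s)|\le Ce^{(|s|-|v_i|)/(2d)}$. Finally, $|\widehat\Psi_j(v)|\le C\prod_i|\widehat\psi_{i,j_i}(v_i)|$.
\end{proof}

\section{Spline type methods vs.\ deep networks}\label{sec.main}

\subsection{Approximation of deep networks by higher order MARS}

Recall \eqref{eq.exp} and define
\begin{align*}
\Gamma_d(\eps,K)=\eps^{-a_d}+\begin{cases}K^{-1/2}\eps^{-1},&d=2,\\(K\eps)^{-(d-1)},&d\ge3.\end{cases}
\end{align*}

\begin{thm}\label{thm.up}
Let $f$ be a ReLU network. For all sufficiently small $\eps$ and all $K\in\{1,2,\dots,\infty\}$,
\begin{itemize}
\item[(i)] $P_\eps(f)\lessapprox\eps^{-b_d}$;
\item[(ii)] $M_\eps(f,K)\lessapprox\Gamma_d(\eps,K)$;
\item[(iii)] $S_\eps(f)\le C\eps^{-a_d}$.
\end{itemize}
\end{thm}

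The proof approximates each bump $B_j$ in the cheaper of two ways. For an integer $t\ge0$, the hat functions
\begin{align*}
\Lambda_{t,\nu}(x)=\prod_{i=1}^d(1-|2^tx_i-\nu_i|)_+,\qquad\nu\in\Z^d,
\end{align*}
form a partition of unity. A \emph{wave} of level $t$ and frequency $\xi\in\R^d$ is a function $\gamma\Lambda_{t,\nu}(x)e^{\ii\xi^\top x}$ with $|\gamma|\le C$. It is a product of univariate functions, whatever the direction of $\xi$.

\begin{lem}[Local expansion]\label{lem.A}
Let $B_j$ satisfy \eqref{eq.bump}, $0\le t\le j_1$ and $\lambda\ge1$. There is a sum $W$ of at most $C\lambda^{2d}2^{\sum_i|j_i-t|}$ waves of level $t$, with frequencies $|\xi|\le C\lambda2^{j_1}$, such that
\begin{align*}
\|B_j-W\|_\infty\le C2^{-j_1}e^{-c\sqrt\lambda},\qquad\|B_j-W\|_2\le C2^{-j_1-|j|/2}e^{-c\sqrt\lambda}.
\end{align*}
\end{lem}

The count is smallest if $t$ is a median of $j_1,\dots,j_d$. This is why half the dimension appears in \eqref{eq.exp}.

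\begin{lem}[Sampling]\label{lem.B}
Let $B_j$ satisfy \eqref{eq.bump}, $0\le t\le j_1$, $0<\delta\le1/3$ and $\lambda=\log(1/\delta)$. There is a sum $W$ of at most $C\lambda^22^{t(d-1)}(1+(2^{j_1}\delta)^{-2})$ waves of level $t$, with frequencies $|\xi|\le C\lambda2^{j_1}$, such that $\|B_j-W\|_\infty\le\delta$.
\end{lem}

\begin{proof}
We have $\int|\widehat B_j|\le C2^{-j_1}$. Restricting the Fourier inversion integral to $|\xi|\le C\lambda2^{j_1}$ changes it by at most $\delta/3$. As in \cite{Bar}, estimate the restricted integral by an average $Z$ of $N$ independent exponentials, whose frequencies are drawn with density proportional to $|\widehat B_j|$ on this ball.

Each of the averaged functions is bounded by $C2^{-j_1}$, and $Z-\mathbb EZ$ is $C\lambda$-Lipschitz. Apply Hoeffding's inequality and a union bound over a grid of mesh $c\delta/\lambda$. For $N=\lceil C\lambda(2^{j_1}\delta)^{-2}\rceil$, this gives a realization with $\|B_j-Z\|_\infty\le\delta$.

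Outside a slab of width $C\lambda2^{-j_1}$ we have $|B_j|\le\delta$. Within the cube, this slab meets the supports of at most $C\lambda2^{t(d-1)}$ hat functions of level $t$. Let $\Lambda$ be their sum and put $W=\Lambda Z$. Then $|B_j-W|\le\Lambda|B_j-Z|+(1-\Lambda)|B_j|\le\delta$ on the cube.
\end{proof}

\subsection{Lower bounds}

With the convention $x_{d+1}=1$ for odd $d$, define
\begin{align*}
f_d(x)=\Big(x_1+x_2-1-\sum_{i=2}^q(x_{2i-1}+x_{2i}-1)_+\Big)_+.
\end{align*}
This function is computed by a network with two hidden layers, $q+1$ units and $O(d)$ non-zero parameters, all equal to $\pm1$. For $d=2$ it is the example of \cite{ESH}. By the next result, no network on $[0,1]^d$ is harder to approximate, apart from constants and logarithms.

\begin{thm}\label{thm.low}
For all sufficiently small $\eps$ and all $K\in\{1,2,\dots,\infty\}$,
\begin{itemize}
\item[(i)] $P_\eps(f_d)\ge c\,\eps^{-b_d}/\log^\kappa(1/\eps)$, where $\kappa=2$ for $d\ge3$ and $\kappa=3$ for $d=2$;
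\item[(ii)] $M_\eps(f_d,K)\ge c\,\Gamma_d(\eps,K)$;
\item[(iii)] $S_\eps(f_d)\ge c\,\eps^{-a_d}$.
\end{itemize}
\end{thm}

{\bf The case $d=2$:} Up to logarithmic factors, the best sup-norm error for $(x_1+x_2-1)_+$ with $M$ terms of degree at most $K$ is
\begin{align*}
\frac1{M\sqrt{\min(M,K)}}.
\end{align*}
The bound $1/(8(M+1))$ of \cite{ESH} therefore fails for HO-MARS of large degree. By (i), it remains true up to logarithms if $M$ is replaced by the number of parameters.

{\bf The case $d\ge3$:} Up to logarithmic factors, the best error for $f_d$ is
\begin{align*}
M^{-1/2-1/k}+K^{-1}M^{-1/(d-1)}.
\end{align*}
Since $b_d<d-1$, higher degrees now save a power of $1/\eps$ even when all knots are counted.

\medskip
The proof of Theorem \ref{thm.low} rests on two lemmas. The first turns $f_d$ into a bump by finite differences. For $r\ge1$ and $u\in\R^r$, let $G_r(u)=(u_1-\sum_{i=2}^r(u_i)_+)_+$.

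\begin{lem}\label{lem.diff}
There is a finitely supported $\mu:\Z^r\to\R$ such that the continuous function $H(u)=\sum_v\mu(v)G_r(u+v)$ has compact support and $H(0)=1$.
\end{lem}

\begin{proof}
Let $E_ig(u)=g(u+e_i)$ and
\begin{align*}
H=(E_1-1)^2\prod_{i=2}^r(E_i-1)(E_1E_i-1)\,G_r.
\end{align*}
Let $i\ge2$. The factor $E_i-1$ makes $H$ vanish for $u_i\le-2$, and the factor $E_1E_i-1$ makes it vanish for $u_i\ge0$. If $u_2,\dots,u_r\in[-2,0]$, the factor $(E_1-1)^2$ makes it vanish for large $|u_1|$. So the support is compact.

At $u_i=-1$, the operator $E_1E_i^2-(1+E_1)E_i+1$ acts on functions of $u_1-(u_i)_+$ as $1-E_1$. Hence $H(u_1,-1,\dots,-1)=(1-E_1)^{r+1}(u_1)_+$, which equals $\pm1$ at $u_1=-r$. Translate $H$ and, if necessary, change its sign.
\end{proof}

The second lemma replaces a matrix valued spline by a rational function of comparable total degree. It makes no assumption on the size of the individual summands, which may be huge and cancel.

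\begin{lem}\label{lem.rat}
Let
\begin{align*}
F(z)=\sum_mp_m(z)\one(z\ge t_m)\,\mathbf a_m\mathbf b_m^\top,
\end{align*}
where $\mathbf a_m\in\R^n$, $\mathbf b_m\in\R^{n'}$ and $p_m$ is a polynomial of degree less than the integer $K_m\ge1$. Let $T\ge\max(2,\sum_mK_m)$ and suppose that $\|F(z)\|_F\le T$ on $[0,1]$. Let $z_1<\dots<z_N$ be points of $[0,1]$ at distance more than $1/T$ from each other, from $0$ and $1$, and from all $t_m$. Then there is a function
\begin{align*}
\widetilde F(z)=\sum_m\widetilde{\mathbf a}_m\,\mathbf r_m(z)^\top/Q_m(z)\qquad\text{with}\quad\max_i\|F(z_i)-\widetilde F(z_i)\|_F\le1/T.
\end{align*}
Here the $\widetilde{\mathbf a}_m$ are constant vectors, $Q_m$ and the entries of $\mathbf r_m$ are real polynomials of degree at most $L_m$, $Q_m>0$ on $\R$, and $\sum_mL_m\le C\log^2T\,\sum_mK_m$ with an absolute constant $C$.
\end{lem}

\section{Proofs}\label{sec.proofs}

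{\bf Proof of Lemma \ref{lem.A}:} Put $s_i=2^{j_i-t}$, $u_0=2^tx_0$ and
\begin{align*}
B(u)=2^{j_1}B_j(2^{-t}u)=\Psi_j\big(\operatorname{diag}(s_i)A(u-u_0)\big).
\end{align*}
Fix a smooth function $w$ that equals one on $[-1,1]^d$, is supported in $[-3,3]^d$ and satisfies $|\widehat w(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. A cutoff of Gevrey class two has these properties. Expanding $B\,w(\cdot-\nu)$ in a Fourier series on $\nu+[-\pi,\pi]^d$ gives
\begin{align*}
B(u)=\sum_{\nu,n\in\Z^d}\gamma_{\nu,n}\Lambda_{0,\nu}(u)e^{\ii n^\top u},\qquad\gamma_{\nu,n}=\frac1{(2\pi)^d}\int B(u)w(u-\nu)e^{-\ii n^\top u}\,du.
\end{align*}
Set $U=\prod_i\max(1,1/s_i)$, $V=\prod_i\max(1,s_i)$ and
\begin{align*}
X(\nu)=\big|\operatorname{diag}(\min(1,s_i))A(\nu-u_0)\big|,\qquad Y(n)=\big|\operatorname{diag}(\min(1,1/s_i))A^{-\top}n\big|.
\end{align*}
By subadditivity of the square root, for $s>0$,
\begin{align}\label{eq.conv}
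\int_\R e^{-c\sqrt{s|y|}-c\sqrt{|y-y'|}}\,dy\le C\min(1,1/s)\,e^{-\frac c2\sqrt{\min(1,s)|y'|}}.
\end{align}
Applying \eqref{eq.conv} in each coordinate of $y=A(u-u_0)$ gives $|\gamma_{\nu,n}|\le CV^{-1}e^{-c\sqrt{X(\nu)}}$. We also have $|\gamma_{\nu,n}|\le C\int|\widehat B(\xi)||\widehat w(n-\xi)|\,d\xi$ and
\begin{align*}
|\widehat B(\xi)|\le C\Big(\prod_is_i^{-1}\Big)e^{-c|\operatorname{diag}(1/s_i)A^{-\top}\xi|}.
\end{align*}
Applying \eqref{eq.conv} with $s=1/s_i$ in the coordinates $y=A^{-\top}\xi$ gives $|\gamma_{\nu,n}|\le CV^{-1}e^{-c\sqrt{Y(n)}}$. The geometric mean of the two bounds is
\begin{align}\label{eq.coef}
|\gamma_{\nu,n}|\le CV^{-1}e^{-c\sqrt{X(\nu)}-c\sqrt{Y(n)}}.
\end{align}

For $\lambda\ge1$, the ellipsoids $\{X\le\lambda\}$ and $\{Y\le\lambda\}$ contain balls of radius $c$. Comparing volumes shows that they contain at most $C\lambda^dU$ and $C\lambda^dV$ lattice points, respectively. Keep the terms with $X(\nu)\le\lambda$ and $Y(n)\le\lambda$. There are at most $C\lambda^{2d}UV=C\lambda^{2d}2^{\sum_i|j_i-t|}$ of them, and they satisfy $|n|\le C\lambda s_1$.

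Write the remainder as $\sum_\nu\Lambda_{0,\nu}\rho_\nu$, where $\rho_\nu$ is the discarded part of the $\nu$-th Fourier series. Summing \eqref{eq.coef} over dyadic shells gives $|\rho_\nu|\le Ce^{-c\sqrt\lambda}$ for all $\nu$, and the remainder obeys the same bound. By the inequality of Jensen and the identity of Parseval, its squared $L^2(\R^d)$ norm is at most
\begin{align*}
\sum_\nu\int\Lambda_{0,\nu}|\rho_\nu|^2\le C\sum_{\text{discarded}}|\gamma_{\nu,n}|^2\le C\frac UVe^{-c\sqrt\lambda}=C2^{td-|j|}e^{-c\sqrt\lambda}.
\end{align*}
Substitute $u=2^tx$ and multiply by $2^{-j_1}$. \qed

\medskip
{\bf Proof of Theorem \ref{thm.up}:} An affine function is a sum of $d$ blocks of degree one. Except for the last case of (ii), which is treated directly, it is thus enough to approximate one series from Lemma \ref{lem.dec}.

For (i) and (ii), put $\delta=c\eps/\log^d(1/\eps)$ and discard all $B_j$ with $2^{j_1}>1/\delta$. This costs at most $\eps/3$ and leaves $O(\log^d(1/\eps))$ bumps. It suffices to approximate each of them up to error $3\delta$. Fix one and write $R=2^{j_1}$, so that $R\lessapprox1/\eps$.

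Apply Lemma \ref{lem.A} with $\lambda=C\log^2(1/\eps)$, or Lemma \ref{lem.B}. Let $K_0=\lceil C\log^2(1/\eps)\rceil$ with $C$ sufficiently large. On the support of a wave, each factor $e^{\ii\xi_ix_i}$ differs by at most $2^{-K_0}$ from its Taylor polynomial of degree $K_0R2^{-t}$. The number of waves is polynomial in $1/\eps$, so replacing all these factors costs at most $\delta$. It turns each wave into a block. Take real parts and use Lemma \ref{lem.block}. For every integer $0\le t\le j_1$, we obtain two HO-MARS approximations of $B_j$ of degree at most $K_0R2^{-t}$, whose numbers of terms are
\begin{align*}
\text{(A)}\quad\lessapprox2^{\sum_i|j_i-t|},\qquad\qquad\text{(B)}\quad\lessapprox2^{t(d-1)}(R\eps)^{-2}.
\end{align*}
For $t=j_q$ we have
\begin{align}\label{eq.median}
\sum_i|j_i-t|\le(q-1)(j_1-t)+kt.
\end{align}

(i) The number of parameters is at most a constant times the number of terms times the degree. By \eqref{eq.median} and $k\le q$, construction (A) with $t=j_q$ uses $\lessapprox R^q$ parameters. Construction (B) with $t=0$ uses $\lessapprox R^{-1}\eps^{-2}$. The claim follows from
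\begin{align*}
\min(R^q,R^{-1}\eps^{-2})\le\eps^{-2q/(q+1)}.
\end{align*}

(ii) If $K\ge K_0R$, every $t$ is admissible. By \eqref{eq.median} and $q-1\le k$, the same two choices give $\lessapprox\min(R^k,(R\eps)^{-2})\le\eps^{-a_d}$ terms.

If $K_0\le K<K_0R$, use (B) with the smallest admissible $t$. Then $2^t\lessapprox R/K$, and the number of terms is $\lessapprox K^{1-d}R^{d-3}\eps^{-2}$. For $d\ge3$, this is $\lessapprox(K\eps)^{1-d}$. For $d=2$, construction (A) with $t=j_1$ is also admissible and has $\lessapprox R$ terms. The smaller of $R$ and $(KR\eps^2)^{-1}$ is at most $K^{-1/2}\eps^{-1}$.

If $K<K_0$, it suffices to show that $M_\eps(f,1)\le C\eps^{1-d}$. Let $I_tf=\sum_\nu f(2^{-t}\nu)\Lambda_{t,\nu}$. As $f$ is Lipschitz, $\|f-I_tf\|_\infty\le C2^{-t}$. On all but $C2^{t(d-1)}$ dyadic subcubes of side $2^{-t}$, the network $f$ is affine and hence equal to $I_tf$. Therefore $I_{t+1}f-I_tf=I_{t+1}(f-I_tf)$ involves at most $C2^{t(d-1)}$ hat functions on the cube. These are $1$-blocks. Summing over $2^t\le C/\eps$ gives the claim.

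(iii) Define
\begin{align*}
e(j)=j_1+\frac{|j|}2,\qquad\Delta(j)=\sum_{i\le k}(j_1-j_i)+\sum_{i>k}j_i,\qquad\sigma(j)=e(j)-\frac{\Delta(j)}{4k}-\log_2\frac1\eps.
\end{align*}
A direct computation gives
\begin{align*}
a_de(j)-\sum_{i\le k}j_i=\frac2{k+2}\sum_{i\le k}(j_1-j_i)+\frac k{k+2}\sum_{i>k}j_i\ge a_d\frac{\Delta(j)}{2k}.
\end{align*}
Consequently $\sum_i|j_i-j_q|\le\sum_{i\le k}j_i\le a_d\big(e(j)-\Delta(j)/(2k)\big)$.

If $\sigma(j)>0$, discard $B_j$, whose $L^2$ norm is at most $C2^{-e(j)}$. Otherwise apply Lemma \ref{lem.A} with $t=j_q$ and $\lambda=C(1+\sigma^2)$, so that $e^{-c\sqrt\lambda}\le2^{-2|\sigma|}$. In both cases the $L^2$ error and the number of waves are at most
\begin{align*}
C\eps\,2^{-|\sigma|-\Delta/(4k)}\qquad\text{and}\qquad C\eps^{-a_d}(1+\sigma^2)^{2d}\,2^{-a_d(|\sigma|+\Delta/(4k))},
\end{align*}
respectively. Given $\Delta$, the summands in its definition can be chosen in at most $(1+\Delta)^{d-1}$ ways. For each choice, $\sigma$ is an affine function of $j_1$ with slope $1+k/2$. The sums over $j$ are therefore at most $C\eps$ and $C\eps^{-a_d}$. The real part of a wave is a sum of at most $2^d$ real products. Rescaling $\eps$ completes the proof. \qed

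\medskip
{\bf Proof of Lemma \ref{lem.rat}:} The matrix polynomial $F_i=\sum_{t_m<z_i}p_m\mathbf a_m\mathbf b_m^\top$ agrees with $F$ on $J_i=[z_i-1/T,z_i+1/T]$. With $\bar z_i=(z_i+z_{i+1})/2$,
\begin{align}\label{eq.tele}
F(z)=F_1(z)+\sum_{i<N}\one(z>\bar z_i)(F_{i+1}-F_i)(z)\qquad\text{for }z\in\{z_1,\dots,z_N\}.
\end{align}
The summand $F_1$ already has the required form.

Fix $i<N$. Order the indices $m$ with $t_m\in(z_i,z_{i+1})$ by decreasing $K_m$. Apply the Gram-Schmidt procedure to the $\mathbf a_m$ in this order, skipping dependent vectors. This gives orthonormal vectors $\widetilde{\mathbf a}_m$ with
\begin{align*}
F_{i+1}-F_i=\sum_m\widetilde{\mathbf a}_m\mathbf v_m^\top,\qquad\mathbf v_m=(F_{i+1}-F_i)^\top\widetilde{\mathbf a}_m.
\end{align*}
Since $\widetilde{\mathbf a}_m$ is orthogonal to all earlier $\mathbf a_{m'}$, the polynomial $\mathbf v_m$ has degree less than $K_m$. We claim that
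\begin{align}\label{eq.tame}
\sup_{z\in[0,1]}|\mathbf v_m(z)|\le T^{CK_m}.
\end{align}

Write $K=K_m$ and let $\|\cdot\|_J$ be the supremum norm on an interval $J$. Markov's inequality states that $\|p'\|_J\le2T^2|J|^{-1}\|p\|_J$ for polynomials of degree at most $T$. Fix a unit vector $\mathbf b$. Put $\varphi=\widetilde{\mathbf a}_m^\top F\mathbf b$ and $p=\widetilde{\mathbf a}_m^\top F_i\mathbf b$, and let $I$ be the convex hull of $J_i\cup J_{i+1}$. On $I$ we have $|\varphi|\le T$, and $\varphi-p$ is piecewise polynomial of degree less than $K$ with at most $T$ knots. It vanishes on $J_i$ and equals $\mathbf v_m^\top\mathbf b$ on $J_{i+1}$.

By Markov's inequality, $|p^{(K)}|\ge\frac12\|p^{(K)}\|_I$ on some subinterval of $I$ of length $|I|/(4T^2)$. This subinterval contains an open interval $J$ without knots and of length at least $T^{-5}$. On $J$, the function $\varphi$ is a polynomial and $\varphi^{(K)}=p^{(K)}$. Applying Markov's inequality $K$ times on $J$ yields
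\begin{align*}
\|p^{(K)}\|_I\le2T(2T^7)^K.
\end{align*}
On $J_i$ we have $p=\varphi$, so $|p^{(l)}(z_i)|\le T^{3l+1}$ for all $l$. Taylor's formula with remainder of order $K$ now gives $\|p\|_I\le T^{CK}$. Hence $\|\mathbf v_m^\top\mathbf b\|_{J_{i+1}}\le T^{CK}$. This polynomial has degree less than $K$, so Markov's inequality and Taylor's formula extend the bound to $[0,1]$, with a larger $C$. This proves \eqref{eq.tame}.

To replace the indicators in \eqref{eq.tele} we use the construction of Newman \cite{New}, which was applied to ReLU networks in \cite{Tel}. Let $\omega(u)=\prod_{l=0}^{\lceil\log_22T\rceil}(u+2^{-l})$. For $1/(2T)\le u\le1$, every factor of $|\omega(-u)/\omega(u)|$ is at most one, and some factor is at most $1/3$. The function
\begin{align*}
\rho_s(u)=\frac{\omega(u)^{2s}}{\omega(u)^{2s}+\omega(-u)^{2s}}
\end{align*}
is therefore within $9^{-s}$ of $\one(u>0)$ for $1/(2T)\le|u|\le1$. Its denominator is positive on $\R$. In \eqref{eq.tele}, replace each term $\one(z>\bar z_i)\widetilde{\mathbf a}_m\mathbf v_m^\top$ by $\rho_s(z-\bar z_i)\widetilde{\mathbf a}_m\mathbf v_m^\top$ with $s=\lceil CK_m\log T\rceil$. By \eqref{eq.tame}, each of the at most $T$ replacements costs at most $T^{-2}$. The new term has degree at most $CK_m\log^2T$. \qed

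\medskip
{\bf Proof of Theorem \ref{thm.low}:} We prove the three parts in reverse order, after introducing a common tool. Given $r\ge1$, take $\mu$ and $H$ from Lemma \ref{lem.diff}, and choose an integer $\ell$ such that their supports lie in $(-\ell,\ell)^r$. For a positive integer $N$, put
\begin{align*}
n=N^r,\qquad h=\frac1{8\ell N},\qquad y_\alpha=\frac14+2\ell h\alpha\in\Big[\frac14,\frac12\Big]^r,\quad\alpha\in\{1,\dots,N\}^r.
\end{align*}
Here scalars are added to vectors componentwise. Write $x'=(x_1,x_3,\dots,x_{2r-1})$ and $x''=(x_2,x_4,\dots,x_{2r})$. To a function $g(x',x'')$ we assign the $n\times n$ matrix
\begin{align}\label{eq.matrix}
\Big(h^{-1}\sum_v\mu(v)\,g(y_\alpha+hv,\,1-y_\beta)\Big)_{\alpha,\beta}.
\end{align}
A product of univariate functions gives a matrix of rank at most one. Since $G_r$ is positively homogeneous, the function $G_r(x'+x''-1-ze_1)$ gives
\begin{align}\label{eq.target}
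F^*(z)=\Big(H\big(2\ell(\alpha-\beta)-ze_1/h\big)\Big)_{\alpha,\beta}.
\end{align}

\smallskip
{\it Part (iii).} Take $r=k$. Then $f_d=G_k(x'+x''-1-ze_1)$, where $z=x_d$ for odd $d$ and $z=0$ for even $d$. Let $g$ be a sum of $M\ge1$ products and put $N=\lceil(2M)^{1/k}\rceil$.

For $z\le1/8$ and $\theta,\theta'\in[0,ch]^k$, replace $y_\alpha$ by $y_\alpha+\theta+ze_1$ and $y_\beta$ by $y_\beta+\theta'$ in \eqref{eq.matrix}. The matrix of $f_d$ becomes the identity multiplied by $H((\theta-\theta')/h)\ge1/2$. The matrix of $g$ has rank at most $n/2$. Their squared Frobenius distance is thus at least $n/8$.

Integrate this inequality over $\theta,\theta'$ and, for odd $d$, over $z\in[0,1/8]$. For each fixed $v$, the evaluation points belonging to different pairs $(\alpha,\beta)$ run through disjoint subsets of the cube. Hence $c\,nh^{2k}\le h^{-2}\|f_d-g\|_2^2$, that is,
\begin{align}\label{eq.rank}
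\|f_d-g\|_2\ge cN^{-1-k/2}\ge cM^{-1/a_d}.
\end{align}

\smallskip
{\it Part (ii).} Let $g$ have $M$ terms of degree at most $K$, and let $\|f_d-g\|_\infty\le\eps$. Part (iii) gives $M\ge c\eps^{-a_d}$. It remains to obtain the second summand of $\Gamma_d$ for $K<\infty$.

Suppose that $d=2$. If $K>M$, then $MK^{1/2}\ge M^{3/2}\ge c/\eps$. Otherwise split $[0,1]$ into $N=\lceil M/K\rceil$ equal intervals. The interior of one of them, say $I$, contains breakpoints in $x_1$ of at most $2K$ terms. All other terms are polynomials of degree at most $K$ in $x_1\in I$. On the square $I\times(1-I)$, the function $g$ is therefore a sum of $3K+1$ products, while $f_2$ is a copy of itself scaled by $1/N$. Now \eqref{eq.rank} gives $\eps\ge cN^{-1}K^{-3/2}\ge cM^{-1}K^{-1/2}$.

Suppose that $d\ge3$. Choose a point $x^*\in(0,1)^d$ at which the inner units of $f_d$ have positive arguments and the outer unit has argument zero. Near this point, $f_d(x)=(\sum_is_i(x_i-x_i^*))_+$ with $s_i=\pm1$. The neighbourhood contains more than $2^dM$ disjoint closed cubes that are centred on the kink and have half side length $\eta\ge cM^{-1/(d-1)}$.

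Call $x$ a corner of a basis function if, for every $i$, the coordinate $x_i$ is a breakpoint of its $i$-th factor. There are at most $2^dM$ corners in total, so one of the cubes contains none. On that cube, every summand of $g$ is a polynomial of degree at most $K$ in at least one variable.

We construct a bounded functional that annihilates such functions. For $X$ binomial with parameters $2K$ and $\sin^2(\theta/2)$, put
\begin{align*}
\phi(\theta)=\mathbb E(X/K-1)_+=\sum_{|l|\le2K}\phi_le^{\ii l\theta}.
\end{align*}
This even trigonometric polynomial takes values in $[0,1]$ and has a zero of order $2K+2$ at the origin. Jensen's inequality gives $\phi(\theta)\ge(-\cos\theta)_+$. Bernstein polynomials do not increase Lipschitz constants, so $|\phi'|\le1$. By Parseval and Cauchy-Schwarz, $\sum_l|\phi_l|\le3$.

Let $\tau=\eta/(2K)$, and let $\nu$ be the symmetric signed measure with mass $\phi_l$ at $l\tau$. It annihilates polynomials of degree at most $K$. Hence $\nu^{\otimes d}$, translated to the centre of the cube, annihilates $g$. From $s_+=\frac s2+\frac1\pi\int_0^\infty(1-\cos s\xi)\xi^{-2}\,d\xi$ we get
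\begin{align*}
3^d\eps\ge\Big|\int\Big(\sum_is_iu_i\Big)_+d\nu^{\otimes d}(u)\Big|=\frac1\pi\int_0^\infty\frac{\phi(\tau\xi)^d}{\xi^2}\,d\xi\ge c\tau.
\end{align*}
This means that $M\ge c(K\eps)^{1-d}$.

\smallskip
{\it Part (i) for $d\ge3$.} Let $g$ have $P$ parameters, and let $\|f_d-g\|_\infty\le\eps$. Take $r=q-1$, write $z=x_{2q-1}$ and fix $x_{2q}=1$. Then $f_d=G_r(x'+x''-1-ze_1)$. Let $F(z)$ be the matrix \eqref{eq.matrix} of $g$ for fixed $z$. With $N=\lfloor c\eps^{-2/(r+2)}\rfloor$ and $c$ small,
\begin{align*}
\|F(z)-F^*(z)\|_F\le C\eps Nn\le\sqrt n/40\qquad\text{for all }z\in[0,1].
\end{align*}
Since $N^{r+1}$ is of order $\eps^{-b_d}$, we may assume that $P\le N^{r+1}$.

In each basis function, the factor depending on $z$ is a sum of at most two functions $p(z)\one(z\ge t)$. Thus $F$ has the form in Lemma \ref{lem.rat}, with $\sum_mK_m\le2P$ and $\|F(z)\|_F\le Cn$. Put $T=N^C$ and $z_i=i\ell h+\theta$ for $i=1,\dots,N$, where $\theta\in[0,ch]$. The values of $\theta$ that bring some $z_i$ within $1/T$ of some $t_m$ have measure at most $4PN/T<ch$. We can therefore choose $\theta$ such that the lemma applies. It gives $\widetilde F$ with
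\begin{align*}
\sum_mL_m\le CP\log^2N,\qquad\|\widetilde F(z_i)-F^*(z_i)\|_F^2\le n/400.
\end{align*}

By \eqref{eq.target}, $F^*(z_i)=0$ for odd $i$. For even $i$, the entries of $F^*(z_i)$ equal $H(-\theta e_1/h)\ge1/2$ if $\alpha-\beta=ie_1/2$, and vanish otherwise. At least $n/2$ singular values of this matrix are at least $1/2$.

Mirsky's inequality \cite{Mir} bounds the Euclidean distance between the ordered singular values of two matrices by their Frobenius distance. So at most $n/16$ singular values move by $1/5$ or more when $F^*(z_i)$ is replaced by $\widetilde F(z_i)$. Choose $\tau\in[1/5,3/10]$ that is not a singular value of any $\widetilde F(z_i)$. The number of singular values of $\widetilde F(z_i)$ above $\tau$ is at most $n/16$ for odd $i$ and at least $7n/16$ for even $i$. By continuity, at least $3n/8$ of the ordered singular values take the value $\tau$ somewhere in each interval $(z_i,z_{i+1})$.

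Consider
\begin{align*}
\mathcal D(z)=\det\begin{pmatrix}-\tau I_n&\widetilde F(z)\\\widetilde F(z)^\top&-\tau I_n\end{pmatrix}.
\end{align*}
If $s$ singular values equal $\tau$ at some point, the block matrix has a kernel of dimension $s$ there, and $\mathcal D$ has a zero of order at least $s$. Hence $\mathcal D$ has at least $3n(N-1)/8$ zeros, counted with multiplicity. Also $\mathcal D(z_1)\ne0$.

On the other hand, for any fixed matrix $Y$ and vector $\mathbf a$, both $\det(Y+\mathbf a\mathbf x^\top)$ and $\det(Y+\mathbf x\mathbf a^\top)$ are affine in $\mathbf x$. Each vector $\mathbf r_m/Q_m$ enters the block matrix through two such summands. Therefore $\mathcal D\prod_mQ_m^2$ is a non-zero polynomial of degree at most $2\sum_mL_m$. We conclude that $N^r(N-1)\le CP\log^2N$, which is the assertion.

\smallskip
{\it Part (i) for $d=2$.} Let $g$ be as before. Put $N=\lfloor c/\eps\rfloor$ and $h=1/(2N+2)$, and assume that $P\le N$. Let $F(z)$ be the row vector with entries
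\begin{align*}
h^{-1}\big[g(z,1-2\beta h+h)-2g(z,1-2\beta h)+g(z,1-2\beta h-h)\big],\qquad\beta=1,\dots,N.
\end{align*}
Its $\beta$-th entry is within $4\eps/h\le1/5$ of $(1-|z/h-2\beta|)_+$. Apply Lemma \ref{lem.rat} with $T=N^C$ at the points $z_i=2ih+\theta$, choosing $\theta\in[0,h/10]$ as above. Passing to a common denominator gives polynomials $p_1,\dots,p_N,Q$ of degree at most $L\le CP\log^2N$ such that
\begin{align*}
\frac{p_\beta(z_\beta)}{Q(z_\beta)}\ge\frac35,\qquad\Big|\frac{p_\beta(z_i)}{Q(z_i)}\Big|\le\frac3{10}\quad\text{for }i\ne\beta.
\end{align*}
We finish by taking entrywise powers, a device familiar from \cite{Alon}. For $s=\lceil\log_2N\rceil$, the matrix with entries $(p_\beta(z_i)/Q(z_i))^s$ is strictly diagonally dominant. The polynomials $p_1^s,\dots,p_N^s$ are thus linearly independent. Hence $N\le sL+1\le CP\log^3N$. \qed

\end{document}
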